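\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RWSE}{\mathrm{RWSE}}
\newcommand{\MoSE}{\mathrm{MoSE}}
\newcommand{\Spasm}{\mathsf{Spasm}}
\newcommand{\whom}[1]{#1\text{-}\mathrm{Hom}}
\newcommand{\aG}{\mathcal{G}}

\title{A Six-Node Proof that Motif Encodings Are\\
More Expressive than Random-Walk Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Transformers learn about the shape of their input through encodings
attached to its nodes. Random-walk structural encoding (RWSE) records return
probabilities, while motif structural encoding (MoSE) records weighted
homomorphism counts. Bao, Jin, Bronstein, Ceylan and Lanzinger proved that MoSE
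is strictly more expressive than RWSE, using the two-dimensional
Weisfeiler--Leman test and two strongly regular graphs on sixteen nodes. We give
a proof of a few lines that relies on no outside result. Expanding a matrix power
shows that one instance of MoSE consists of RWSE together with the node degree.
The degree cannot be recovered from RWSE: at every walk length, an edge next to a
four-cycle has the same encoding as two paths on three nodes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Self-attention treats the nodes of a graph as an unordered collection, so a Graph
Transformer has to be told about the edges in some other way. A common solution is
to give each node a precomputed \emph{structural encoding}. In \emph{random-walk
structural encoding} (RWSE), this is the list of probabilities that a random walk
from the node is back there after $1,\dots,\ell$ steps \citep{rwse,gps}. In
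\emph{motif structural encoding} (MoSE), it is a list of weighted homomorphism
counts rooted at the node. \citet{mose} introduced MoSE, and their main theorem
(Theorem~4.6 there) says that it is strictly more expressive than RWSE.

\medskip\noindent\textbf{Motivation.}
The theorem consists of an inclusion and a separation. \citet{mose} obtain the
inclusion by matching closed walks with homomorphisms from cycles. Their
separation takes more machinery. They bound RWSE by the two-dimensional
Weisfeiler--Leman test (2-WL), using the walk refinement of \citet{lichter}. They
then invoke the failure of 2-WL on strongly regular graphs with equal parameters,
and report that homomorphism counts tell the $4\times4$ rook's graph from the
Shrikhande graph. We show that all three steps can be dropped.

\medskip\noindent\textbf{What Does RWSE Miss?}
In a complete bipartite graph, the return probabilities of a node depend only on
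the size of \emph{its own} side, whereas its degree is the size of the
\emph{opposite} side. So if two complete bipartite graphs trade sides, RWSE stays
the same while the degrees can change.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,
  one/.style={circle,draw,fill=black,inner sep=0pt,minimum size=2.6mm},
  two/.style={circle,draw,fill=white,inner sep=0pt,minimum size=2.6mm}]
  \node[one] (a) at (0,1.2) {};  \node[one] (b) at (0,0) {};
  \node[two] (c) at (1.4,1.2) {}; \node[two] (d) at (2.4,1.2) {};
  \node[two] (e) at (1.4,0) {};   \node[two] (f) at (2.4,0) {};
  \draw (a)--(b) (c)--(e) (c)--(f) (d)--(e) (d)--(f);
  \node at (1.2,-0.7) {$G=K_{1,1}\sqcup K_{2,2}$};
  \begin{scope}[xshift=6cm]
  \node[one] (p) at (0,1.2) {};
  \node[two] (q) at (-0.5,0) {};  \node[two] (r) at (0.5,0) {};
  \node[two] (s) at (1.4,1.2) {}; \node[two] (t) at (2.4,1.2) {};
  \node[one] (u) at (1.9,0) {};
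  \draw (p)--(q) (p)--(r) (s)--(u) (t)--(u);
  \node at (1,-0.7) {$H=K_{1,2}\sqcup K_{2,1}$};
  \end{scope}
\end{tikzpicture}
\caption{Exchanging the two lower sides turns $G$ into $H$. In both graphs, the
black nodes have return probabilities $(0,1,0,1,\dots)$ and the white nodes have
$(0,\frac12,0,\frac12,\dots)$.}
\label{fig:pair}
\end{figure}

\begin{example}
The graphs $G$ and $H$ in Figure~\ref{fig:pair} both have sides of sizes
$1,1,2,2$, so RWSE confuses them at every length. But $G$ has two nodes of degree
one and $H$ has four, and MoSE reads off the degree with a single pattern.
\hfill$\triangle$
\end{example}

\noindent\textbf{Contributions.}
\begin{itemize}
\item We reprove the theorem of \citet{mose} from one matrix identity and the pair
in Figure~\ref{fig:pair} (Theorem~\ref{thm:main}). The identity is theirs, and we
only shorten its derivation. The separation is our contribution.
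\item The argument shows that MoSE already exceeds RWSE with the same number of
coordinates, and that the unweighted edge pattern detects a difference that RWSE
misses at all lengths (Theorem~\ref{thm:main}).
\item The same exchange of sides gives short proofs of two recent results on the
limits of RWSE (Proposition~\ref{prop:blind}).
\end{itemize}

\section{Related Work}
\label{sec:relwork}

\textbf{Limits of Random-Walk Encodings.}
The 2-WL upper bound on RWSE appears in \citet{zhou} as well as in \citet{mose}.
The latter paper also exhibits individual nodes that 1-WL distinguishes and RWSE
does not, and \citet{airale} match the transition probabilities of node pairs in
even cycles with those in paths. The theorem needs more than such examples, namely
two graphs whose entire multisets of encodings agree. \citet{stoll} use trees of
\citet{cvetkovic} for this purpose, to show that RWSE is incomparable with 1-WL.
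\citet{bechler} use Godsil--McKay switching to show that RWSE does not determine
planarity. Either result could supply the separation. One can also bypass 2-WL in
the original argument by computing directly with the rook's and Shrikhande graphs.
This is the shortest earlier route that we know, and we write it out in
Appendix~\ref{app:further} for comparison. Our pair needs no switching, no spectral
argument and no verification of strong regularity.

\medskip\noindent\textbf{Return Probabilities and Cospectral Graphs.}
\citet{benjamini} study what the return times to one node reveal about a graph,
and give different rooted trees with the same return time distribution. The
behavior of the random walk on a complete bipartite graph is folklore. Complete
bipartite graphs of equal order are the classical example of transition matrices
that share a spectrum although the numbers of edges differ \citep[see][]{heysse},
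and \citet{butler} extends this example by blowing up the two sides of a bipartite
graph by different factors. This is the idea closest to ours. A common spectrum
fixes only the sum of the return probabilities over all nodes, and indeed RWSE
distinguishes $K_{1,3}$ from $K_{2,2}$. Exchanging sides between two components is
what makes the probabilities agree node by node. We have not seen this exchange
applied to structural encodings before.

\section{Preliminaries}
\label{sec:prelims}

We use the definitions of \citet{mose}.

\medskip\noindent\textbf{Graphs and Homomorphism Counts.}
Graphs are finite, simple and undirected, and need not be connected. We write
$d(v)$ for the degree of a node, $\sqcup$ for disjoint union, $K_n$ for the
complete graph and $K_{s,t}$ for the complete bipartite graph with sides of sizes
$s,t\geq1$. For $k\geq2$, the cycle $C_k$ has nodes $0,\dots,k-1$, with $i$
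adjacent to $i+1$ modulo $k$. In particular, $C_2=K_2$. A \emph{homomorphism} from
$F$ to $X$ is a map $V(F)\to V(X)$ that takes edges to edges. A \emph{pattern} is
a graph $F$ with a fixed root. Given a weighting $\omega$, which assigns a
non-negative number to each node of each graph, put
\[
  \whom{\omega}_{\to v}(F,X)=\sum_{f}\ \prod_{u\in V(F)}\omega(f(u)),
\]
where $f$ ranges over the homomorphisms from $F$ to $X$ that send the root to $v$.
We need only the two weightings used by \citet{mose}: the constant $1$ and the
inverse degree $\delta(v)=1/d(v)$. At isolated nodes we set $\delta(v)=0$.

\medskip\noindent\textbf{Structural Encodings.}
Let $A$ be the adjacency matrix of $X$. The random walk on $X$ has transition
matrix $M$ with entries $M_{uv}=\delta(u)A_{uv}$. For a length $\ell\geq1$, a
finite list of patterns $\aG=(F_1,\dots,F_m)$ and a weighting $\omega$, the two
encodings of a node $v$ are
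\[
  \RWSE_\ell(v,X)=\big[(M^k)_{vv}\big]_{k=1}^{\ell},
  \qquad
  \MoSE_{\aG,\omega}(v,X)=\big[\whom{\omega}_{\to v}(F_i,X)\big]_{i=1}^{m}.
\]
The graph invariants $\RWSE_\ell(X)$ and $\MoSE_{\aG,\omega}(X)$ are the multisets
of these vectors over all $v\in V(X)$. Without subscripts, RWSE and MoSE denote
the families of all such invariants.

\medskip\noindent\textbf{Expressive Power.}
An invariant \emph{distinguishes} two graphs if it takes different values on them.
For families $\mathcal A$ and $\mathcal B$ of invariants, $\mathcal A\preceq
\mathcal B$ means that for each $\alpha\in\mathcal A$ there is a
$\beta\in\mathcal B$ that distinguishes every pair distinguished by $\alpha$. If
also $\mathcal B\not\preceq\mathcal A$, then $\mathcal B$ is \emph{strictly more
expressive}, written $\mathcal A\prec\mathcal B$. A single invariant counts as a
family with one member.

\section{Node Degrees as the Missing Coordinate}
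\label{sec:main}

We first find an instance of MoSE that differs from RWSE in one coordinate, and
then show that this coordinate carries new information. The proofs are in
Appendix~\ref{app:theory}.

\subsection{RWSE as a Projection of MoSE}

The following identity is due to \citet[Proposition~4.5]{mose}. We derive it from
the definition of the matrix product.

\begin{proposition}
\label{prop:cycles}
For every $k\geq2$ and every node $v$ of a graph $X$, we have
$(M^k)_{vv}=\whom{\delta}_{\to v}(C_k,X)$.
\end{proposition}

The first coordinate of RWSE is always $M_{vv}=0$. We fill this unused position
with the one-node pattern, whose weighted count at $v$ is $\delta(v)$. For
$\aG_\ell=(K_1,C_2,\dots,C_\ell)$, Proposition~\ref{prop:cycles} gives
\begin{equation}
\label{eq:compare}
\begin{aligned}
  \RWSE_\ell(v,X)&=\big(0,\ (M^2)_{vv},\dots,(M^\ell)_{vv}\big),\\
  \MoSE_{\aG_\ell,\delta}(v,X)&=\big(\delta(v),\ (M^2)_{vv},\dots,(M^\ell)_{vv}\big).
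\end{aligned}
\end{equation}

\subsection{Separating MoSE from RWSE}

By \eqref{eq:compare}, all that remains is to find two graphs with equal RWSE and
different degrees.

\begin{proposition}
\label{prop:pair}
The graphs $G=K_{1,1}\sqcup K_{2,2}$ and $H=K_{1,2}\sqcup K_{2,1}$ satisfy
$\RWSE_\ell(G)=\RWSE_\ell(H)$ for every $\ell\geq1$.
\end{proposition}

Counting the nodes of degree one in $G$ and $H$ now yields the theorem. Its first
assertion is Theorem~4.6 of \citet{mose}.

\begin{theorem}
\label{thm:main}
We have $\RWSE\prec\MoSE$. Moreover, $\RWSE_\ell\prec\MoSE_{\aG_\ell,\delta}$ for
every $\ell\geq1$, and the unweighted edge pattern already gives
$\MoSE_{(K_2),1}\not\preceq\RWSE$.
\end{theorem}

Any unweighted list that contains $K_2$ therefore separates MoSE from RWSE. This
covers the list $\Spasm(C_7)\cup\Spasm(C_8)$ of loop-free quotients of $C_7$ and
$C_8$, which \citet{mose} use for their separation, because $K_2$ is a quotient of
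$C_8$.

We close with two statements that the proof of Theorem~\ref{thm:main} does not
use. The first comes from exchanging larger sides.

\begin{proposition}
\label{prop:blind}
The invariants $\RWSE_\ell$, taken together over all $\ell$, do not determine the
number of edges of a graph, whether it is a forest, or whether it is planar.
\end{proposition}

The claim about planarity is Theorem~2 of \citet{bechler}. Since 1-WL determines
the degrees, the claim about edges gives $1\text{-WL}\not\preceq\RWSE$, the half of
Theorem~2 of \citet{stoll} for which they use trees. The second statement concerns
connectivity, which the theorem does not require. Here we return to the pair
chosen by \citet{mose}, and claim no novelty.

\begin{proposition}
\label{prop:connected}
The relation $\RWSE\prec\MoSE$ also holds when only connected graphs are compared.
\end{proposition}

\section{Discussion and Future Work}
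\label{sec:future}

MoSE is strictly more expressive than RWSE for an elementary reason: it can
reproduce the return probabilities and also report the degree, which the return
probabilities do not determine. We have not reproved the bound of RWSE by 2-WL.
That bound is of independent interest, but the theorem does not need it. Our
six-node pair concerns the encodings alone, and a model with a message-passing
layer can recover degrees by itself. For Transformers without such layers, it
would be worth testing how much of the observed advantage of MoSE comes from the
one coordinate that differs in \eqref{eq:compare}.

\appendix

\section{Technical Details}
\label{app:theory}

\subsection{Theorem~\ref{thm:main}}

\begin{proof}[Proof of Proposition~\ref{prop:cycles}]
Put $v_0=v_k=v$ and expand the matrix power:
\[
  (M^k)_{vv}=\sum_{v_1,\dots,v_{k-1}\in V(X)}\
  \prod_{i=0}^{k-1}A_{v_iv_{i+1}}\ \prod_{i=0}^{k-1}\delta(v_i).
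\]
The first product is $1$ if $i\mapsto v_i$ is a homomorphism from $C_k$ to $X$,
and $0$ otherwise. Taking $0$ as the root of $C_k$, the sum is
$\whom{\delta}_{\to v}(C_k,X)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
In a complete bipartite component, each step of the walk lands on a uniformly
random node of the opposite side. A node on a side of size $s$ therefore has
return probabilities $(0,\frac1s,0,\frac1s,\dots)$. In both $G$ and $H$, the sides
have sizes $1,1,2,2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:compare}, setting the first coordinate of each vector to zero turns
$\MoSE_{\aG_\ell,\delta}(X)$ into $\RWSE_\ell(X)$. Hence
$\RWSE_\ell\preceq\MoSE_{\aG_\ell,\delta}$ for every $\ell$, and so
$\RWSE\preceq\MoSE$.

The graph $G$ has two nodes of degree one and $H$ has four. They are therefore
distinguished by every $\MoSE_{\aG_\ell,\delta}$, whose first coordinate is
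$\delta(v)$, and by $\MoSE_{(K_2),1}$, whose only coordinate is $d(v)$. By
Proposition~\ref{prop:pair}, no member of RWSE distinguishes them.
\end{proof}

\subsection{Propositions~\ref{prop:blind} and~\ref{prop:connected}}
\label{app:further}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
The graphs $K_{1,1}\sqcup K_{3,3}$ and $K_{1,3}\sqcup K_{3,1}$ both have sides of
sizes $1,1,3,3$. As in the proof of Proposition~\ref{prop:pair}, they have the same
RWSE at every length. The first has ten edges and is not planar. The second is a
forest with six edges.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:connected}]
The inclusion holds on all graphs, so we only need a connected separating pair.
The following computation is classical. In $\mathbb Z_4^2$, let $a=(1,0)$,
$b=(0,1)$ and $c=-a-b$. The rook's graph and the Shrikhande graph are the Cayley
graphs of $\mathbb Z_4^2$ with generating sets
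\[
  R=\{(x,0),(0,x):x\neq0\}
  \qquad\text{and}\qquad
  S=\{\pm a,\pm b,\pm c\}.
\]
Both are connected and $6$-regular. We claim that in both cases each nonzero
element is the sum of exactly two ordered pairs of generators. There are $30$
ordered pairs with nonzero sum and $15$ nonzero elements, so it suffices to find
two pairs for each element. For $R$ and $x,y\neq0$, write $(x,y)=(x,0)+(0,y)$ in
either order, write $(x,0)=(t,0)+(x-t,0)$ with $t\notin\{0,x\}$, and treat $(0,y)$
likewise. For $S$, the nonzero elements arise from $a$, $a-b$ and $2a$ by
permuting $a,b,c$ and negating. Write $a=(-b)+(-c)$ and $a-b=a+(-b)$, each in
either order, and $2a=a+a=(-a)+(-a)$.

Thus both adjacency matrices satisfy $A^2=4I+2J$ and $AJ=6J$, where $J$ is the
all-ones matrix. By induction, $A^k$ is the same linear combination of $I$, $A$
and $J$ in both graphs. So $M^k=A^k/6^k$ has the same constant diagonal in both,
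and no $\RWSE_\ell$ distinguishes them.

Each row of the rook's graph is a copy of $K_4$. In the Shrikhande graph, the two
common neighbors of $0$ and $a$ are $-b$ and $-c$, and these are not adjacent. The
same holds with $a,b,c$ permuted, and every edge is a translate of $\{0,a\}$,
$\{0,b\}$ or $\{0,c\}$, so this graph contains no $K_4$. Homomorphisms from $K_4$
are injective, and hence $\MoSE_{(K_4),1}$ distinguishes the two graphs.
\end{proof}

\end{document}
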